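# Inference about predictive ability with many predictors: a short proof

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short proof of the theorem of Anatolyev (2007) that, with moderately many predictors and a zero expected score, an average prediction criterion acquires a deterministic asymptotic bias. The hard step is a law of large numbers for a quadratic form of growing dimension. We obtain it from the scalar martingale central limit theorem, applied along a random Gaussian direction, without computing the variance of that form. The same lemma, applied along a non-random direction, gives the companion theorem on variance inflation. The original growth rates and moment conditions are retained, and the mixing condition is weakened.

## 1 Introduction

The theory of inference about predictive ability, developed by Diebold and Mariano (1995) and West (1996), describes the distribution of an out-of-sample average of a prediction criterion. Anatolyev (2007) extended it to regressions in which the number of predictors $m$ grows with the regression sample size $R$ and the prediction sample size $P$. His main result, Theorem 1, says that if the criterion has zero expected score, $m^2/R\to0$, and $Pm^2/R^2$ has a positive limit, then estimation noise shifts the limiting normal distribution by a constant. His Theorem 3 says that with a non-zero expected score the noise adds to the variance instead.

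Most of the original proof is spent on a quadratic form $\xi'A\xi/m$, where $\xi$ is a normalized sum of $m$-dimensional martingale differences. To show that this form is close to its mean, Anatolyev (2007, Lemma 6(a)) splits it into diagonal and off-diagonal parts and bounds five sums of fourth-order moments. The last of them runs over three dates and four coordinates. The case of a non-zero score requires another calculation of this kind.

We are not aware of any other proof. Related work treats different regimes: Calhoun (2014) lets the number of predictors be proportional to the sample size, and Escanciano and Parra (2024) give conditions under which estimation noise is negligible. As for quadratic forms, the variance inequalities of Yaskov (2015) rely on weak dependence across coordinates, and the finer limit theory of Gupta and Seo (2021) restricts conditional moments. Neither restriction is imposed here.

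In this paper we replace the moment calculation by an identity. If $A$ is positive semidefinite, $\eta\sim\mathcal N(0,I_m)$ is independent of the data, and $w=A^{1/2}\eta/\sqrt m$, then

$$
E\left[\exp(\mathrm{i}s\,w'\xi)\right]=E\left[\exp\left(-\frac{s^2}{2}\,\frac{\xi'A\xi}{m}\right)\right],\qquad s\in\mathbb R. \tag{1}
$$

The variable $w'\xi$ is a sum of scalar martingale differences, and its asymptotic normality is easy to check. By (1), this forces the quadratic form to converge to a constant.

The link between normal projections and concentrated norms is known from Diaconis and Freedman (1984). The direction we need, and the use of (1) to obtain it, appear in Dümbgen and Zerial (2011, proof of Theorem 2.1). Our contribution is to pair this device with the martingale central limit theorem, so that one lemma yields both results on predictive ability. The Taylor expansions and preliminary rate bounds follow Anatolyev (2007), who also uses a martingale central limit theorem for his Theorem 3. We prove all of these steps anew. Beyond elementary probability, the proofs use only two classical scalar facts, stated in Appendix A.

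We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The law of the data and the criterion may change with $R$, while the generic constant $C$ does not. The distribution $\mathcal N(a,0)$ is the point mass at $a$.

Section 2 gives the setup. Sections 3 and 4 state the results for zero and non-zero expected score, and section 5 concludes. The proofs are in the appendices.

## 2 Setup and assumptions

The model is $y_t=x_t'\beta+u_t$, with $\beta\in B\subseteq\mathbb R^m$ and an $m\times1$ vector of instruments $z_t$. The parameter is estimated once, by

$$
\hat\beta=\left(\sum_{t=1}^R z_tx_t'\right)^{-1}\sum_{t=1}^R z_ty_t .
$$

For a scalar criterion $f_t(b)$, write $f_t=f_t(\beta)$, $Ef=E[f_t]$, and

$$
\bar f=\frac1P\sum_{t=R+1}^{R+P}f_t,\qquad \bar{\hat f}=\frac1P\sum_{t=R+1}^{R+P}f_t(\hat\beta).
$$

Let $Q_{zx}=E[z_tx_t']$, $V_{zu}=\operatorname{var}[z_tu_t]$ and $\Sigma_\beta=Q_{zx}^{-1}V_{zu}Q_{zx}'^{-1}$. All limits are taken as $P,R,m\to\infty$.

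**Assumption 1** *For some fixed $\nu>1$,*

(i) *$\{(x_t,z_t,u_t)\}$ is strictly stationary, and its strong mixing coefficients obey $\sum_{k\ge1}\alpha_k^{1-1/\nu}<C$;*

(ii) *$E|u_t|^{8\nu}$, $\max_jE|z_{t,j}|^{8\nu}$ and $\max_jE|x_{t,j}|^{4\nu}$ are less than $C$;*

(iii) *$E[u_t\mid z_t,u_{t-1},z_{t-1},u_{t-2},\dots]=0$.*

**Assumption 2** *$\|Q_{zx}^{-1}\|<C$ and $\|V_{zu}\|<C$.*

**Assumption 3** *For a fixed horizon $\tau\geq1$, $f_t(b)$ is a time-invariant Borel function of $b$ and $\{(x_s,y_s)\}_{t\le s<t+\tau}$, with two continuous derivatives in $b\in B$.*

These assumptions follow from their namesakes in Anatolyev (2007), where the mixing condition is the stronger $\sum_k k\alpha_k^{1-1/\nu}<C$. As in the Taylor expansions of that paper, it is understood that $B$ contains the segment from $\beta$ to $\hat\beta$ with probability approaching one.

Let $\partial f_t(b)$ and $\partial^2f_t(b)$ be the gradient and the Hessian, with the argument omitted when $b=\beta$. Put $Q_{\partial f}=E[\partial f_t]$, the expected score, and $Q_{\partial^2f}=E[\partial^2f_t]$. The averages of $\partial f_t$ and $\partial^2f_t$ over the prediction sample are $\hat Q_{\partial f}$ and $\hat Q_{\partial^2f}$.

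Finally, let $V_f$ be the long-run variance of $f_t$. The benchmark for both theorems is the limit when $\beta$ is known:

$$
\zeta_f\equiv\sqrt P\,(\bar f-Ef)\xrightarrow{d}\mathcal N(0,V_f). \tag{2}
$$

**Remark.** The original proofs use (2) in their last step without listing it as a hypothesis. It holds, for instance, if the law of $\{f_t\}$ does not change with $R$ and $E|f_t|^{2\nu}<\infty$ (Ibragimov, 1962). Finiteness of $V_f$ alone is not enough. To see this, let the criterion be free of $b$ and i.i.d., equal to $\pm P$ with probability $1/(2P^2)$ each and to zero otherwise. Then $V_f=1$ but $\zeta_f\xrightarrow{p}0$. We show that the conclusion of each theorem is *equivalent* to (2), so nothing is lost by making (2) explicit.

## 3 Case of zero expected score

**Assumption 4** *$Q_{\partial f}=0$, and*

(i) *$\|Q_{\partial^2f}\|<C$, and $\psi_1=\lim\operatorname{tr}(Q_{\partial^2f}\Sigma_\beta)/m$ exists;*

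(ii) *$\|\partial^2f_t(b)-\partial^2f_t\|\le\sqrt m\,d_t\|b-\beta\|$ for all $b\in B$, where $E[d_t^2]<C$;*

(iii) *$\|\hat Q_{\partial^2f}-Q_{\partial^2f}\|=O_p(m/\sqrt P)$;*

(iv) *each entry of $\partial f_t$ has absolute moment of order $2\nu$ less than $C$.*

These are the original conditions, except that a bound on the long-run variance of the score has been dropped. We first describe the estimation noise without restricting the growth of $P$.

**Proposition 1** *Under assumptions 1–4, if $m^2/R\to0$, then*

$$
\sqrt P\,(\bar{\hat f}-\bar f)=\frac{\sqrt P\,m}{2R}\left(\psi_1+o_p(1)\right)+o_p(1).
$$

When $\psi_1\neq0$, the noise and $\zeta_f$ are therefore balanced at the following rates.

**Assumption 5** *$Pm^2/R^2\to\mu_1\in(0,\infty)$ and $m^2/R\to0$.*

**Theorem 1** (Anatolyev, 2007, Theorem 1) *Under assumptions 1–5, $\sqrt P(\bar{\hat f}-\bar f)\xrightarrow{p}\sqrt{\mu_1}\,\psi_1/2$. Consequently,*

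$$
\sqrt P\,(\bar{\hat f}-Ef)\xrightarrow{d}\mathcal N\left(\frac{\sqrt{\mu_1}}{2}\psi_1,\;V_f\right)
$$

*if and only if (2) holds.*

## 4 Case of non-zero expected score

Now let $Q_{\partial f}$ have $\mathring m$ non-zero entries, where $1\le\mathring m\le m$.

**Assumption 6**

(i) *$\|Q_{\partial f}\|<C\sqrt{\mathring m}$, and $\psi_2=\lim Q_{\partial f}'\Sigma_\beta Q_{\partial f}/\mathring m$ exists;*

(ii) *$\|\partial f_t(b)-\partial f_t\|\le\sqrt m\,d_t\|b-\beta\|$ for all $b\in B$, where $E[d_t^2]<C$;*

(iii) *$\|\hat Q_{\partial f}-Q_{\partial f}\|=O_p(\mathring m/\sqrt P)$.*

**Assumption 7** *$P\mathring m/R\to\mu_2\in(0,\infty)$ and $m^3/R\to0$.*

**Theorem 2** (Anatolyev, 2007, Theorem 3) *Under assumptions 1–3, 6 and 7,*

$$
\sqrt P\,(\bar{\hat f}-Ef)\xrightarrow{d}\mathcal N(0,\;V_f+\mu_2\psi_2)
$$

*if and only if (2) holds.*

**Remark.** Theorems 2 and 4 of Anatolyev (2007) concern the adjusted t-statistics. Given $V_f>0$ and consistent estimators of $V_f$, $\psi_1$ and $\psi_2$, they follow from the two theorems above by Slutsky's lemma.

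## 5 Conclusion

The bias and the extra variance caused by many predictors both follow from the asymptotic normality of one-dimensional projections of the estimation error. Projecting on the expected score gives the extra variance. Projecting on an independent Gaussian direction gives the bias. No sum of moments over three or more dates has to be bounded, which is why the proof is short and the weaker mixing condition suffices.

## A Appendix: auxiliary results

We use two facts about scalar random variables.

**Davydov's inequality** (Hall and Heyde, 1980, Corollary A.2). If $X$ and $Y$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, and $\nu>1$, then

$$
|\operatorname{cov}[X,Y]|\le8\alpha^{1-1/\nu}\left(E|X|^{2\nu}\,E|Y|^{2\nu}\right)^{1/(2\nu)}.
$$

**Martingale central limit theorem** (McLeish, 1974, Theorem 2.3). If a martingale difference array $\{X_{Rt}\}$ satisfies $E[\max_tX_{Rt}^2]\to0$ and $\sum_tX_{Rt}^2\xrightarrow{p}\sigma^2$ for a constant $\sigma^2>0$, then $\sum_tX_{Rt}\xrightarrow{d}\mathcal N(0,\sigma^2)$.

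Throughout this appendix, assumptions 1 and 2 hold and $m^2/R\to0$. Put $g_t=z_tu_t$ and

$$
\xi=\frac1{\sqrt R}\sum_{t=1}^Rg_t,\qquad
\hat V_{zu}=\frac1R\sum_{t=1}^Rg_tg_t',\qquad
\hat Q_{zx}=\frac1R\sum_{t=1}^Rz_tx_t',\qquad
\delta=\sqrt R\,(\hat\beta-\beta).
$$

**Lemma 1** *Let the vector or matrix $h_t$ be a time-invariant function of $\{(x_s,z_s,u_s)\}_{t\le s<t+\tau}$. Suppose it has $N$ entries, each with absolute moment of order $2\nu$ at most $C$. Then its average $\bar h$ over $n$ consecutive dates satisfies $\|\bar h-Eh_t\|=O_p(\sqrt{N/n})$.*

**Proof.** The absolute autocovariances of each entry sum to at most $C$: use the Cauchy–Schwarz inequality at lags below $\tau$, and Davydov's inequality with assumption 1(i) at the others. So each entry of $\bar h$ has variance at most $C/n$. A squared norm is at most the sum of the squared entries, hence $E\|\bar h-Eh_t\|^2\le CN/n$. ∎

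By assumption 1(ii) and Hölder's inequality, the entries of $g_t$, $z_tx_t'$ and $g_tg_t'$ have bounded moments of order $2\nu$. In particular, $E\|g_t\|^4=\sum_{j,l}E[(g_{t,j}g_{t,l})^2]\le Cm^2$. Since $Eg_t=0$, Lemma 1 gives

$$
\|\xi\|=O_p(\sqrt m),\qquad \|\hat Q_{zx}-Q_{zx}\|+\|\hat V_{zu}-V_{zu}\|=O_p(m/\sqrt R). \tag{3}
$$

**Lemma 2** *$\|\delta\|=O_p(\sqrt m)$ and $\|\delta-Q_{zx}^{-1}\xi\|=O_p(\sqrt{m^3/R})$.*

**Proof.** By (3), the matrix $D=Q_{zx}^{-1}(\hat Q_{zx}-Q_{zx})$ has norm $O_p(m/\sqrt R)$, so $\|D\|\le1/2$ with probability approaching one. On that event $\hat Q_{zx}=Q_{zx}(I_m+D)$ is invertible and $\delta+D\delta=Q_{zx}^{-1}\xi$. Hence $\|\delta\|\le2\|Q_{zx}^{-1}\xi\|$ and $\|\delta-Q_{zx}^{-1}\xi\|\le\|D\|\,\|\delta\|$. ∎

**Lemma 3** *Let $w$ be an $m$-vector independent of the data, with $E\|w\|^4\le C$ and $w'V_{zu}w\xrightarrow{p}\sigma^2$ for a constant $\sigma^2\geq 0$. Then $w'\xi\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

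**Proof.** We have $w'\xi=\sum_{t=1}^RX_{Rt}$ with $X_{Rt}=w'g_t/\sqrt R$. By assumption 1(iii) and independence, these are martingale differences for the $\sigma$-fields generated by $w$ and $\{(z_s,u_s)\}_{s\le t}$. By (3),

$$
\sum_{t=1}^RX_{Rt}^2=w'\hat V_{zu}w=w'V_{zu}w+o_p(1)\xrightarrow{p}\sigma^2 .
$$

Moreover,

$$
E\left[\max_tX_{Rt}^4\right]\le\sum_{t=1}^RE\left[X_{Rt}^4\right]\le\frac{E\|w\|^4\,E\|g_1\|^4}{R}\le\frac{Cm^2}{R}\to0 .
$$

If $\sigma^2>0$, the martingale central limit theorem applies. If $\sigma^2=0$, then $E[(w'\xi)^2]=E[w'V_{zu}w]\to0$, because $w'V_{zu}w$ is bounded in $L^2$ and tends to zero in probability. ∎

**Lemma 4** *If $A$ is a non-random symmetric $m\times m$ matrix with $\|A\|\le C$, then*

$$
\frac{\xi'A\xi-\operatorname{tr}(AV_{zu})}{m}\xrightarrow{p}0 .
$$

**Proof.** The expression is linear in $A$, and $A=(A+CI_m)-CI_m$, so we may take $A$ positive semidefinite. The numbers $\operatorname{tr}(AV_{zu})/m$ are then non-negative and bounded. Arguing along subsequences, we may assume that they converge to some $\sigma^2$. It remains to show that $q\equiv\xi'A\xi/m\xrightarrow{p}\sigma^2$.

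Take $\eta\sim\mathcal N(0,I_m)$ independent of the data, and set $w=A^{1/2}\eta/\sqrt m$ and $M=A^{1/2}V_{zu}A^{1/2}$. Then $E\|w\|^4\le3\|A\|^2$. The variable $w'V_{zu}w=\eta'M\eta/m$ has mean $\operatorname{tr}(AV_{zu})/m\to\sigma^2$ and variance $2\operatorname{tr}(M^2)/m^2\le C/m\to0$. So Lemma 3 gives $w'\xi\xrightarrow{d}\mathcal N(0,\sigma^2)$.

Conditionally on the data, $w'\xi$ is exactly $\mathcal N(0,q)$. This proves (1), and hence

$$
E\left[e^{-s^2q/2}\right]=E\left[e^{\mathrm{i}s\,w'\xi}\right]\to e^{-s^2\sigma^2/2}.
$$

Taking $s^2=2$ and $s^2=4$ shows that the mean of $e^{-q}$ tends to $e^{-\sigma^2}$ and its variance tends to zero. Therefore $q\xrightarrow{p}\sigma^2$. ∎

## B Appendix: proofs for the case $Q_{\partial f}=0$

**Proof of Proposition 1.** By Taylor's theorem,

$$
\sqrt P\,(\bar{\hat f}-\bar f)=\sqrt{\frac PR}\,\hat Q_{\partial f}'\delta
+\frac{\sqrt P}{2R}\,\delta'(\hat Q_{\partial^2f}-Q_{\partial^2f})\delta
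+\frac{\sqrt P\,m}{2R}\cdot\frac{\delta'(Q_{\partial^2f}+\Delta)\delta}{m},
$$

where $\Delta$ is the prediction sample average of $\partial^2f_t(\beta^*)-\partial^2f_t$ for some $\beta^*$ between $\beta$ and $\hat\beta$.

Recall that $\|\delta\|=O_p(\sqrt m)$. Lemma 1 and assumption 4(iv) give $\|\hat Q_{\partial f}\|=O_p(\sqrt{m/P})$, so the first term is $O_p(m/\sqrt R)=o_p(1)$. By assumption 4(iii), the second term is $O_p(m^2/R)=o_p(1)$.

Consider the last fraction. The average $\bar d$ of $d_t$ over the prediction sample is $O_p(1)$, so assumption 4(ii) gives $\|\Delta\|\le\sqrt{m/R}\,\bar d\,\|\delta\|=O_p(m/\sqrt R)$. Dropping $\Delta$ thus changes the fraction by $O_p(m/\sqrt R)$. By Lemma 2, then replacing $\delta$ by $Q_{zx}^{-1}\xi$ also changes it by $O_p(m/\sqrt R)$. What is left is $\xi'A\xi/m$ with $A=Q_{zx}'^{-1}Q_{\partial^2f}Q_{zx}^{-1}$. This matrix is symmetric and has bounded norm, and $\operatorname{tr}(AV_{zu})=\operatorname{tr}(Q_{\partial^2f}\Sigma_\beta)$. By Lemma 4, $\xi'A\xi/m\xrightarrow{p}\psi_1$. ∎

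**Proof of Theorem 1.** Substitute $\sqrt P\,m/R\to\sqrt{\mu_1}$ into Proposition 1. This gives the first claim, so $\sqrt P(\bar{\hat f}-Ef)=\zeta_f+\sqrt{\mu_1}\,\psi_1/2+o_p(1)$. Slutsky's lemma gives the equivalence. ∎

## C Appendix: proof for the case $Q_{\partial f}\neq0$

**Proof of Theorem 2.** Set $w=\sqrt{P/R}\;Q_{zx}'^{-1}Q_{\partial f}$. This vector is non-random, with $\|w\|\le C$ and $w'V_{zu}w\to\mu_2\psi_2$. By Lemma 3, $w'\xi\xrightarrow{d}\mathcal N(0,\mu_2\psi_2)$.

By the mean value theorem and assumption 6(ii),

$$
\left|\sqrt P\,(\bar{\hat f}-\bar f)-w'\xi\right|
\le\sqrt{\frac PR}\left(\sqrt{\frac mR}\,\bar d\,\|\delta\|^2
+\|\hat Q_{\partial f}-Q_{\partial f}\|\,\|\delta\|
+\|Q_{\partial f}\|\,\|\delta-Q_{zx}^{-1}\xi\|\right).
$$

We have $\bar d=O_p(1)$, $1\le\mathring m\le m$ and $P\mathring m/R\le C$. By Lemma 2 and assumption 6, each of the three contributions is therefore $O_p(\sqrt{m^3/R})=o_p(1)$.

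It remains to separate $w'\xi$ from $\zeta_f$, which we do by the usual device of leaving a gap. Let $k=\lfloor\sqrt R\rfloor$ and $U=R^{-1/2}\sum_{t=1}^{R-k}w'g_t$. Then $E[(w'\xi-U)^2]=(k/R)\,w'V_{zu}w\to0$, so

$$
\sqrt P\,(\bar{\hat f}-Ef)=\zeta_f+U+o_p(1),\qquad U\xrightarrow{d}\mathcal N(0,\mu_2\psi_2).
$$

The variable $U$ involves only dates up to $R-k$, and $\zeta_f$ only dates after $R$. Davydov's inequality, applied to real and imaginary parts, gives

$$
\left|E\left[e^{\mathrm{i}s(\zeta_f+U)}\right]-E\left[e^{\mathrm{i}s\zeta_f}\right]E\left[e^{\mathrm{i}sU}\right]\right|\le32\,\alpha_k^{1-1/\nu}\le\frac Ck\to0,
$$

where the last inequality uses assumption 1(i) and the monotonicity of $\alpha_k$. Hence

$$
E\left[e^{\mathrm{i}s\sqrt P(\bar{\hat f}-Ef)}\right]=E\left[e^{\mathrm{i}s\zeta_f}\right]e^{-s^2\mu_2\psi_2/2}+o(1).
$$

By the continuity theorem for characteristic functions, the limit law is $\mathcal N(0,V_f+\mu_2\psi_2)$ exactly when (2) holds. ∎
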